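# An Exact Energy Function for Matching Control in Lossless Power Networks with Electromagnetic Dynamics

Claude

*Autonomous unpublished manuscript*

*Matching control sets both the frequency and the amplitude of a DC/AC converter from its DC voltage. We study any number of averaged, balanced three-phase converters under this law, with a common frequency offset $\omega_b$ and nonincreasing DC source characteristics. The network is lossless, and its electromagnetic dynamics are kept in full.*

*If no network resonance lies in the closed band between $\omega_b$ and the synchronous frequency $\omega_s$, the closed loop has an exact energy function: that of the phasor model plus a positive definite quadratic term. Every solution with bounded angle differences then synchronizes in frequency, and every solution does so if no power transfer is scheduled. No time-scale separation is needed, any positive DC damping suffices, and the lines may be distributed. For lumped networks in which no two resonances have mean $\omega_s$, the condition is sharp: with a resonance in the band, almost no solution converges to a synchronous steady state.*

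*Among linear laws driven by active power alone, with absent or minimum-phase amplitude response, only matching avoids instability of two unloaded converters on every inductive lossless line that satisfies the band condition. For the above lumped networks, global convergence survives small losses and loads if the steady states are nondegenerate. For unloaded RL networks with arbitrary losses we find sharp thresholds for local stability.*

*Wir untersuchen beliebig viele gemittelte Dreiphasen-Umrichter mit monotonen DC-Quellen unter Matching-Regelung mit gemeinsamem Frequenzversatz $\omega_b$ in einem verlustfreien Netz mit voller elektromagnetischer Dynamik. Liegt keine Netzresonanz im Band $[\omega_b,\omega_s]$, so besitzt der Regelkreis eine exakte Energiefunktion, und jede Lösung mit beschränkten Winkeldifferenzen synchronisiert in der Frequenz. In generischen Netzen aus konzentrierten Elementen konvergiert andernfalls fast keine Lösung gegen einen synchronen stationären Zustand.*

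## 1 Introduction

The classical theory of transient stability rests on the energy function of the lossless phasor model [10]. That model treats line currents as algebraic functions of the rotor angles, which is reasonable for slow, heavy rotors. A converter stores far less energy than a rotor, and its angle can move on the time scale of the lines.

Jouini's thesis [1] proposed *matching control*, under which the DC capacitor plays the part of the rotor. The aim was a converter that can be connected to a bulk network whatever the number of other devices. The thesis proves stability for one converter with a resistive load, simulates two converters, and leaves the network case open. The later nonlinear results with line dynamics that we know of require dissipation to dominate the interaction between converters and lines. They do not cover the lossless limit, on which the classical theory is built.

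*In this work* we treat that limit exactly. We add a constant offset $\omega_b$ to the frequency law of [1]. The power that the DC sources can deliver is then positive precisely for frequencies between $\omega_b$ and the synchronous frequency $\omega_s$. Stability depends on whether the network resonates in this band.

1. If the band is free of resonances, the full model has an exact energy function with the potential of the phasor model. Solutions with bounded angle differences synchronize in frequency, and the classical critical-energy test remains valid with one extra term (Theorems 5.1 and 6.1).
2. For generic lumped networks we count the unstable eigenvalues of every steady state. When no power transfer is scheduled, either every solution converges or almost none does, according to the band condition (Theorems 6.4 and 6.5). On inductive trees that are not overcompensated, the first case gives almost global phase synchronization (Corollary 8.1).
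3. In a class of linear laws that includes frequency droop and virtual synchronous machines with fixed amplitude, only matching has the corresponding stability property for two unloaded converters (Theorem 5.2).
4. With nondegenerate steady states, global convergence persists under small losses and loads (Theorem 7.1). Unloaded RL networks are locally stable for all parameters if and only if $\omega_b\ge\omega_s/2$ (Theorem 7.2).

Global stability with large losses is not settled here.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 introduces the offset, and Section 5 derives the energy function and the uniqueness of the law. Section 6 contains the stability analysis, Section 7 treats losses, and Section 8 returns to the two topologies of [1].

## 2 Modeling of the converter network

### 2.1 Background

A balanced three-phase signal is written as a complex number in the $(\alpha\beta)$-frame, so that active power is $\operatorname{Re}(\bar e\,i)$. Inner products are antilinear in the first argument, $\operatorname{Im}$ acts entrywise, and $\mathbf 1$ is the vector of ones. A null set is a set of Lebesgue measure zero. In proofs, $C$ denotes a positive constant that may change from line to line.

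### 2.2 The averaged converter model

Converter $k\in\{1,\dots,n\}$ has DC voltage $v_k$, modulation signal $m_k$, switching-node voltage $e_k$ and output current $i_k$. We use the model of [1], with the factor $1/2$ absorbed in $m_k$:

$$
C_{dc,k}\dot v_k=-G_{dc,k}v_k+i_{dc,k}(v_k)-\operatorname{Re}(\bar m_k i_k),\qquad e_k=m_kv_k. \tag{2.1}
$$

As in [1], there are no AC current limits and $v_k$ ranges over $\mathbb R$.

**Assumption 2.1 (DC circuits).** $C_{dc,k}>0$ and $G_{dc,k}>0$. Each $i_{dc,k}$ is a nonincreasing $C^1$ function with bounded derivative.

This covers constant sources, proportional voltage control and smooth saturation of the source. A negative $i_{dc,k}$ describes a load behind the converter. Constant-power loads are excluded.

### 2.3 The network model

The output filters are counted as part of the network.

**Assumption 2.2 (Lossless network).** The network is

$$
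\dot x=j\Lambda x+Be,\qquad i=B^*x, \tag{2.2}
$$

where $\Lambda$ is a self-adjoint operator on a complex Hilbert space $\mathcal X$ and $B:\mathbb C^n\to\mathcal X$ is linear.

The stored energy is $|x|^2/2$, and the admittance is $Y(s)=B^*(s-j\Lambda)^{-1}B$. By Foster's expansion, every circuit of inductors, capacitors and ideal transformers with a series inductor at each converter has such an admittance. Lossless distributed lines lead to an infinite-dimensional $\mathcal X$, and solutions are then understood in the mild sense.

**Definition 2.3 (Resonances and regular networks).** The *resonances* are the points of the spectrum of $\Lambda$. The network is *regular* if

- $\mathcal X$ is finite-dimensional;
- no eigenvector of $\Lambda$ lies in $\ker B^*$;
- no two resonances, equal or not, have as their mean the synchronous frequency $\omega_s$ of Section 4.

The resonances are the natural frequencies with all switching nodes short-circuited. The resonance $0$ describes a DC offset current in a path of inductors. The second requirement only removes modes that are decoupled from the converters. The third excludes finitely many values of $\omega_s$.

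## 3 Review of stability results

**One converter or machine.** Following Caliskan and Tabuada [18], the works [1, 2] prove global stability of one converter by shifting its stored energy. The required DC damping contains a term proportional to $L^2|i|^2/R$, which diverges as the filter resistance $R$ tends to zero. Almost global stability against an infinite bus is known, under parameter conditions, for one machine [5, 6] and for a converter with additional angle feedback [8].

**Networks with line dynamics.** Weiss and Venezian [7] prove local stability for two identical machines. Jouini and Sun [3] prove local stability of matching-controlled networks with sufficient DC and AC damping. Arghir and Dörfler [9] derive a network potential from the steady-state currents and use it to design feedback for machines.

The closest global result is that of Groß, Colombino, Brouillon and Dörfler [4] for dispatchable virtual oscillators. It allows nonzero power flows on RL lines with a common ratio $R/L$, but its gain bound tends to zero with that ratio. Line dynamics also restrict the gains of droop control [14]. Recent decentralized certificates with dynamic lines [12, 13] concern small-signal stability.

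**Energy functions.** The classical theory [10] and its recent extension to current-limited converters [11] use a static network potential. We know of no earlier energy function that gives global convergence of a converter network with undamped electromagnetic dynamics.

**Methods.** We measure the network state from its quasi-steady value, as in [4]. The construction of Section 5 is an instance of the energy–momentum method, and the eigenvalue count is an argument of Kelvin–Tait–Chetaev type; see [15] for both. Convergence to a single point follows the Łojasiewicz argument in the form of [16]. The exclusion of saddles is the standard argument of [17, 21].

## 4 Matching control with a frequency offset

### 4.1 The control law

With gains $\mu_k,\eta_k>0$ and a common offset $\omega_b\ge0$, let

$$
\boxed{\,m_k=j\mu_ke^{j\theta_k},\qquad \dot\theta_k=\omega_b+\eta_kv_k\,} \tag{4.1}
$$

The law of [1] is the case $\omega_b=0$. The offset itself is not new: the law $\dot\theta=\omega^*+\eta(v-v^*)$ of [3] has $\omega_b=\omega^*-\eta v^*$. Only the DC voltage is measured. The modulation is not divided by $v_k$, so the AC amplitude follows the DC voltage.

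The stored energy $H=\frac12\sum_kC_{dc,k}v_k^2+\frac12|x|^2$ satisfies $\dot H\le\sum_k\big(i_{dc,k}(0)v_k-G_{dc,k}v_k^2\big)$. The right side is bounded above, so all solutions exist for $t\ge0$.

### 4.2 The band under the power curve

Put $u_k=\eta_kv_k$ and

$$
\psi_k=\frac{\mu_k}{\eta_k},\qquad M_k=\frac{C_{dc,k}}{\eta_k^2},\qquad f_k(u)=\frac{i_{dc,k}(u/\eta_k)}{\eta_k}-\frac{G_{dc,k}}{\eta_k^2}\,u .
$$

Then $f_k'\le-d$, where $d=\min_kG_{dc,k}/\eta_k^2>0$. Hence $\sum_kf_k$ has a unique zero $c$. Define

$$
\omega_s=\omega_b+c,\qquad p_k=f_k(c),\qquad g_k(w)=f_k(c)-f_k(c+w),\qquad D_k=g_k'(0).
$$

We have $\sum_kp_k=0$, $\,wg_k(w)\ge dw^2$ and $|g_k(w)|\le C|w|$. We write $M$ and $D$ for the diagonal matrices with entries $M_k$ and $D_k$. At frequency $\omega_s$, converter $k$ delivers the power $cp_k$. Thus $p=0$ means that no power transfer is scheduled.

**Assumption 4.1 (Operating frequency).** $c>0$, and $\omega_s$ is not a resonance.

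If all converters run at frequency $\omega$, their DC circuits supply the total power $(\omega-\omega_b)\sum_kf_k(\omega-\omega_b)$. For constant sources this is the power–frequency parabola of [1], shifted by $\omega_b$. It is positive exactly for $\omega_b<\omega<\omega_s$. Our central hypothesis is the *band condition*

$$
\text{no resonance lies in }[\omega_b,\omega_s]. \tag{B}
$$

For example, a band from 40 Hz to 50 Hz means that a 5% drop in DC voltage lowers the frequency by 0.5 Hz.

### 4.3 The closed loop in the rotating frame

Let $\delta_k=\theta_k-\omega_st\in\mathbb R$, $\,z_k=\psi_ke^{j\delta_k}$ and $Z=\operatorname{diag}(z)$. Define

$$
S=\Lambda-\omega_s,\qquad W=1+cS^{-1},\qquad K=-cB^*S^{-1}B=jc\,Y(j\omega_s),
$$

$$
y=e^{-j\omega_st}x+cS^{-1}Bz,\qquad U(\delta)=\tfrac12z^*Kz-p^\top\delta .
$$

The matrix $K$ is Hermitian. The function $U$ is the potential of the phasor model, and it is invariant under a common shift of the angles. The vector $y$ is the deviation of the network state from its phasor value.

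**Proposition 4.2 (Closed-loop dynamics).** *The system (2.1), (2.2), (4.1) is equivalent to*

$$
M\ddot\delta=-g(\dot\delta)-\nabla U(\delta)-\operatorname{Im}(\bar ZB^*y),\qquad \dot y=jSy+WB\dot z. \tag{4.2}
$$

*Proof.* Mark signals multiplied by $e^{-j\omega_st}$ with a tilde. Since $u_k=c+\dot\delta_k$, we have $\tilde e_k=ju_kz_k=\dot z_k+jcz_k$. Therefore

$$
\dot{\tilde x}=jS\tilde x+B(\dot z+jcz)=jSy+B\dot z .
$$

Adding $cS^{-1}B\dot z$ gives the second equation.

Dividing (2.1) by $\eta_k$ gives $M_k\dot u_k=f_k(u_k)-\operatorname{Im}(\bar z_k\tilde i_k)$. The first equation follows from $\tilde i=Kz+B^*y$ and $\nabla U=\operatorname{Im}(\bar ZKz)-p$. ∎

A *steady state* is an equilibrium of (4.2), that is, $\dot\delta=0$, $\nabla U(\delta)=0$ and $y=0$. The equations $\nabla U=0$ are the power flow equations. Dropping $y$ from (4.2) gives the phasor model.

## 5 Plug and play properties of the matching controller

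### 5.1 The exact energy function

Suppose that $\omega_b$ is not a resonance. Then $W$ has the bounded self-adjoint inverse

$$
W^{-1}=w(\Lambda),\qquad w(\nu)=\frac{\nu-\omega_s}{\nu-\omega_b}.
$$

**Theorem 5.1 (Energy function).** *If $\omega_b$ is not a resonance, the function*

$$
E=\tfrac12\dot\delta^\top M\dot\delta+U(\delta)+\tfrac12\langle y,W^{-1}y\rangle \tag{5.1}
$$

*satisfies, along every solution,*

$$
\dot E=-\dot\delta^\top g(\dot\delta)\le-d\,|\dot\delta|^2. \tag{5.2}
$$

*The last term of (5.1) is bounded below by a positive multiple of $|y|^2$ if and only if (B) holds.*

*Proof.* The function $\hat y=e^{-jSt}y$ is $C^1$, with derivative $e^{-jSt}WB\dot z$. The unitary group $e^{jSt}$ commutes with $W^{-1}$, so $\langle y,W^{-1}y\rangle=\langle\hat y,W^{-1}\hat y\rangle$. Using $\dot z=jZ\dot\delta$, we obtain

$$
\frac{d}{dt}\,\tfrac12\langle y,W^{-1}y\rangle=\operatorname{Re}\langle y,B\dot z\rangle=\dot\delta^\top\operatorname{Im}(\bar ZB^*y).
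$$

By (4.2), the first two terms of $E$ have derivative $-\dot\delta^\top g(\dot\delta)-\dot\delta^\top\operatorname{Im}(\bar ZB^*y)$. This proves (5.2).

The function $w$ is negative on $(\omega_b,\omega_s)$, positive outside $[\omega_b,\omega_s]$, and tends to $1$ at infinity. Since the spectrum is closed, the last claim follows from the spectral theorem. ∎

**Remark 1 (Interpretation).** The converter (4.1) is the machine of [1] followed by a lossless frequency shift by $\omega_b$. Expanding (5.1) gives $E=H-c\mathcal L-p^\top\delta+\text{const}$, where

$$
\mathcal L=\sum_kM_ku_k+\tfrac12\big\langle\tilde x-Bz,\ (\Lambda-\omega_b)^{-1}(\tilde x-Bz)\big\rangle
$$

plays the role of the total angular momentum. For $\omega_b=0$, the DC offset lies on the edge of the band and every subsynchronous resonance lies inside it. Exact matching therefore inherits the subsynchronous resonance problem of machines [19]. A sufficiently large offset moves both kinds of mode out of the band.

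### 5.2 Uniqueness of the matching law

We now ask whether other laws are stable under the band condition alone. Fix $0<\omega_b<\omega_s$ and $c=\omega_s-\omega_b$. Consider a converter at zero current and unit voltage whose linearized response depends only on its active power $P$:

$$
\Delta|e|=-a(s)\Delta P,\qquad \Delta\theta=-b(s)\Delta P. \tag{5.3}
$$

We assume that

- $a$ and $b$ are proper real-rational functions, and $b$ has a pole at $0$;
- $a(s)$ and $sb(s)$ have no poles in $\operatorname{Re}s\ge0$;
- either $a\equiv0$, or $a$ has no zeros in $\operatorname{Re}s\ge0$.

Frequency droop and virtual synchronous machines with fixed amplitude have $a\equiv0$. The law (4.1) has $a=1/(c^2(M_ks+D_k))$ and $b=ca/s$. Laws that feed back reactive power or AC current are outside this class.

Call a line *admissible* if its admittance is a finite sum $Y(s)=\sum_\nu\kappa_\nu/(s-j\nu)$ with $\kappa_\nu=\kappa_{-\nu}>0$, if it satisfies (B), and if it is inductive at $\omega_s$, meaning $jY(j\omega_s)>0$.

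Join two identical converters (5.3), running in phase, by such a line. In the differential mode, $\Delta i=-2Y(s+j\omega_s)(a+jb)\Delta P$ and $\Delta P=\operatorname{Re}\Delta i$. The characteristic function is therefore

$$
\chi(s)=1+(a+jb)\,Y(s+j\omega_s)+(a-jb)\,Y(s-j\omega_s).
$$

**Theorem 5.2 (Uniqueness).** *The function $\chi$ has no zero in $\operatorname{Re}s>0$ for every admissible line if and only if $a$ is positive real and $b(s)=c'a(s)/s$ for some $c'\in(0,c]$.*

The conclusion says that frequency and amplitude deviations are proportional. This is linearized matching control with offset $\omega_s-c'\ge\omega_b$ and a passive DC circuit.

*Proof.* If $b=c'a/s$, a direct computation gives $\chi=1+aF$, where

$$
F(s)=\frac{2c'\,jY(j\omega_s)}{s}+\sum_\nu2\kappa_\nu\Big(1-\frac{c'}{\omega_s-\nu}\Big)\frac{s}{s^2+(\omega_s-\nu)^2}. \tag{5.4}
$$

For $0<c'\le c$ and an admissible line, all coefficients in (5.4) are positive. Then $\operatorname{Re}(1/a+F)>0$ in $\operatorname{Re}s>0$, which proves sufficiency.

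For necessity, fix $\nu>0$ with $\nu\ne\omega_s$ and put $\alpha_\pm=a(j\nu)\pm jb(j\nu)$. We use the test lines

$$
Y_\epsilon(s)=\epsilon\Big(\frac{\kappa_0}{s}+\sum_\pm\frac{2\kappa_\pm s}{s^2+(\nu\pm\omega_s+\epsilon\vartheta_\pm)^2}\Big),\qquad\kappa_\pm\ge0,\quad\vartheta_\pm\in\mathbb R .
$$

Whenever their resonances avoid the band, they are admissible for large $\kappa_0$ and small $\epsilon>0$. As $\epsilon\to0$,

$$
\chi(j\nu+\epsilon\sigma)\to\chi_0(\sigma)=1+\sum_\pm\frac{\alpha_\pm\kappa_\pm}{\sigma-j\vartheta_\pm}
$$

locally uniformly in $\operatorname{Re}\sigma>0$. By Hurwitz's theorem, $\chi_0$ has no zero there.

*Step 1: $b=c'a/s$.* Let $\nu>2\omega_s$, so that both resonances are allowed. The numbers $\kappa_\pm/(1-j\vartheta_\pm)$ range independently over the open right half-plane $\mathbb C_+$. If $\alpha_+\bar\alpha_-\notin[0,\infty)$, then $\alpha_+\mathbb C_+$ and $\alpha_-\mathbb C_+$ are distinct half-planes, and their sum is $\mathbb C$. We could then arrange $\chi_0(1)=0$. Hence, at $s=j\nu$,

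$$
\alpha_+\bar\alpha_-=|a|^2-|b|^2+2j\operatorname{Re}(a\bar b)\in[0,\infty)\qquad\text{for all }\nu>2\omega_s .
$$

It follows that $a\not\equiv0$ and that $b/a$ is proper and odd. Its only pole in the closed right half-plane is a simple pole at $0$. By oddness it has no other pole, so $b/a=c'/s$ with $c'\ne0$ real.

*Step 2: $c'>0$.* For $Y=\kappa_0/s$ we have

$$
\chi(s)=1+2\kappa_0\,a(s)\,\frac{s^2+c'\omega_s}{s(s^2+\omega_s^2)}.
$$

If $c'<0$, the second term changes sign on the positive real axis. For large $\kappa_0$, $\chi$ then has a positive zero.

*Step 3: $a$ is positive real and $c'\le c$.* Take $\kappa_-=0$. The test line satisfies (B), and $\chi_0$ vanishes at $j\vartheta_+-\alpha_+\kappa_+$. Thus $\operatorname{Re}\alpha_+=(1+c'/\nu)\operatorname{Re}a(j\nu)\ge0$ for all $\nu>0$, by continuity also at $\omega_s$. So $a$ is positive real.

Now take $\kappa_+=0$ and $c<\nu<\omega_s$, so that the resonance $\omega_s-\nu$ lies below the band. This gives $(1-c'/\nu)\operatorname{Re}a(j\nu)\ge0$. If $c'>c$, the rational function $\operatorname{Re}a(j\nu)$ vanishes on an interval and hence everywhere. This contradicts $a(0)\neq0$. ∎

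*In summary*, the energy function comes from the proportionality between amplitude and frequency deviations. Within the class (5.3), this proportionality cannot be given up.

## 6 Stability analysis of the closed loop

### 6.1 Synchronization on lumped or distributed networks

**Theorem 6.1 (Synchronization and critical energy).** *Assume (B).*

*(a) Consider a solution with bounded angle differences, or any solution if $p=0$. Then $x$ is bounded, and*

$$
\dot\theta_k\to\omega_s,\qquad v_k\to c/\eta_k,\qquad\nabla U(\delta)\to0 .
$$

*(b) Let $\mathcal U$ be a connected component of $\{U<\ell\}$ on which the angle differences are bounded. If $\delta(0)\in\mathcal U$ and $E(0)<\ell$, then $\delta$ stays in $\mathcal U$ and (a) applies. If $\mathcal U$ contains only one critical point of $U$ up to a common shift, the angle differences converge to those of that point.*

*Proof.* (a) In both cases $U(\delta(t))$ is bounded. By Theorem 5.1, $\dot\delta$ and $y$ are bounded and $\dot\delta\in L^2$. By (4.2), $\ddot\delta$ is bounded, so $\dot\delta\to0$. This gives the first two limits.

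The function

$$
\zeta=M\dot\delta+\operatorname{Im}\big(\bar ZB^*(jS)^{-1}y\big)
$$

is bounded and $C^1$, and (4.2) gives $\dot\zeta=-\nabla U(\delta)+O(|\dot\delta|)$. Since $\nabla U$ is Lipschitz and $\dot\delta\to0$, for each fixed $T>0$ we have

$$
T\,\nabla U(\delta(t))=\zeta(t)-\zeta(t+T)+o(1)\qquad(t\to\infty).
$$

Thus $\limsup|\nabla U(\delta(t))|\le2\sup|\zeta|/T$. Let $T\to\infty$.

(b) We have $U(\delta(t))\le E(t)\le E(0)<\ell$. So $\delta$ stays in $\mathcal U\cap\{U\le E(0)\}$, which is compact up to a common shift. By (a), its limit points are critical points in that set. ∎

Part (b) holds for loaded networks. It has the same potential and the same critical level as the classical test [10]. The only change is the last term of (5.1) in $E(0)$.

### 6.2 Convergence on regular networks

All dissipation occurs in the DC circuits, so we must show that they detect every network mode. Put

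$$
X=(\dot\delta,\nabla U(\delta),y),\qquad\varepsilon(t)=\Big(\int_t^{t+1}|\dot\delta|^2\Big)^{1/2}.
$$

**Lemma 6.2 (Observability from the DC side).** *On a regular network there is a constant $C$ such that every solution satisfies*

$$
|X(t)|\le C\,\varepsilon(t)\,\big(1+|y(t)|\big)\qquad(t\ge0). \tag{6.1}
$$

*Proof.* Take $t=0$, write $\varepsilon=\varepsilon(0)$, and mark initial values by the subscript $0$. For $s\in[0,1]$ we have $|\delta(s)-\delta_0|\le\varepsilon$ and $y(s)=e^{jSs}y_0+O(\varepsilon)$. Integrating the first equation of (4.2) gives

$$
M\dot\delta(s)=\Phi(s)+O\big(\varepsilon(1+|y_0|)\big),
$$

where

$$
\Phi(s)=M\dot\delta_0-s\nabla U(\delta_0)-\int_0^s\operatorname{Im}\big(\bar Z_0B^*e^{jS\tau}y_0\big)\,d\tau .
$$

Hence $\|\Phi\|_{L^2(0,1)}\le C\varepsilon(1+|y_0|)$.

For fixed $Z_0$, regard $\Phi$ as a real-linear function of $X_0\in\mathbb R^n\times\mathbb R^n\times\mathcal X$. We claim that it is injective. If $\Phi\equiv0$, then $\Phi(0)=0$ gives $\dot\delta_0=0$. The derivative $\Phi'$ is a sum of exponentials with frequencies $0$ and $\pm(\nu-\omega_s)$, where $\nu$ runs over the resonances. These frequencies are pairwise distinct by regularity. So $\nabla U(\delta_0)=0$, and $B^*$ annihilates every eigencomponent of $y_0$. Regularity then gives $y_0=0$.

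Since $Z_0$ ranges over a compact set, $|X_0|\le C\|\Phi\|_{L^2(0,1)}$ with a uniform constant. ∎

**Lemma 6.3 (Convergence to a point).** *Let the network be regular, and suppose that $\omega_b$ is not a resonance. Consider a solution with bounded angle differences, or any solution if $p=0$. If $E$ is bounded below along it, the solution converges to a steady state.*

*Proof.* By (5.2), $E$ decreases to a limit $E_\infty$ and $\varepsilon(t)\to0$. For large $t$, the term with $|y|$ in (6.1) can be absorbed on the left. So $|X(t)|\le C\varepsilon(t)\to0$, and $U(\delta(t))\to E_\infty$.

Łojasiewicz's inequality states that a real-analytic function satisfies $|U-U(\delta^*)|^\alpha\le C|\nabla U|$ near any point $\delta^*$, for some $\alpha\in[\frac12,1)$; see [16]. The angles stay in a compact set, either up to a common shift or, if $p=0$, modulo $2\pi$. Cover their limit set by finitely many such neighborhoods. For large integers $m$, the numbers $e_m=E(m)-E_\infty$ then satisfy

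$$
e_m^\alpha\le C|X(m)|\le C\varepsilon(m).
$$

If some $e_m$ vanishes, then $\dot\delta=0$ afterwards. Otherwise, concavity and (5.2) give

$$
e_m^{1-\alpha}-e_{m+1}^{1-\alpha}\ \ge\ (1-\alpha)\,e_m^{-\alpha}\,d\,\varepsilon(m)^2\ \ge\ \varepsilon(m)/C .
$$

Thus $\int_0^\infty|\dot\delta|\le\sum_m\varepsilon(m)<\infty$. So $\delta$ converges, and $X\to0$ shows that the limit is a steady state. ∎

**Theorem 6.4 (Number of unstable eigenvalues).** *Let the network be regular, and suppose that $\omega_b$ is not a resonance. Let $n_b$ be the number of resonances in $(\omega_b,\omega_s)$, counted with multiplicity. At a steady state, let $J=\nabla^2U$ have $n_-$ negative eigenvalues.*

*Then the linearization of (4.2), as a real system, has exactly*

$$
n_-+2n_b
$$

*eigenvalues with positive real part. Its only eigenvalue on the imaginary axis is $0$, with algebraic multiplicity $\dim\ker J$.*

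*Proof.* With $\xi$ the angle deviation, the linearization is

$$
M\ddot\xi=-D\dot\xi-J\xi-\operatorname{Im}(\bar ZB^*y),\qquad\dot y=jSy+jWBZ\dot\xi .
$$

The subspace $\{\xi\in\ker J,\ \dot\xi=0,\ y=0\}$ consists of equilibria, and we pass to the quotient by it. There the quadratic form

$$
Q=\tfrac12\big(\dot\xi^\top M\dot\xi+\xi^\top J\xi+\langle y,W^{-1}y\rangle\big)
$$

is nondegenerate, with negative index $n_-+2n_b$. It satisfies $\dot Q=-\dot\xi^\top D\dot\xi$.

If $\dot\xi=0$ on an interval, the frequency argument of Lemma 6.2 gives $J\xi=0$ and $y=0$. So $Q$ strictly decreases along every nonzero solution in the quotient. This excludes constant and periodic solutions, and hence eigenvalues on the imaginary axis.

Letting $t\to\pm\infty$ shows that $Q$ is positive definite on the stable subspace and negative definite on the unstable one. These subspaces are complementary, so the unstable one has dimension $n_-+2n_b$. ∎

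In particular, under (B), a steady state with $J\succeq0$ and $\ker J=\operatorname{span}\mathbf 1$ is exponentially stable up to a common rotation.

**Theorem 6.5 (Dichotomy).** *Let the network be regular.*

*(a) If (B) holds, every solution with bounded angle differences converges to a steady state. If also $p=0$, every solution does. The initial states that lead to a steady state with $\nabla^2U\not\succeq0$ form a null set.*

*(b) If (B) fails, the initial states whose solutions converge to a steady state form a null set. If moreover $p=0$ and $\omega_b$ is not a resonance, then $|x(t)|\to\infty$ for almost every initial state.*

*Proof.* Consider an equilibrium with an eigenvalue of positive real part. By the center-stable manifold theorem [17, Theorem III.7], it has a neighborhood in which all points whose forward orbits remain there lie on a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover all these equilibria. The time-one map is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null. Hence the initial states converging to any such equilibrium form a null set.

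(a) Under (B), $E$ is bounded below along the solutions in question, so Lemma 6.3 gives convergence. The last claim follows from Theorem 6.4 and the preceding paragraph.

(b) Suppose first that $\omega_b$ is a resonance, and let $\Pi$ be the orthogonal projection onto its eigenspace. Then $\Pi W=0$, so $|\Pi y|$ is constant along solutions. Convergence requires $\Pi y(0)=0$, which defines a null set.

Otherwise $n_b\ge1$, and every steady state has an eigenvalue of positive real part. So almost no solution converges. If $p=0$, Lemma 6.3 shows that $E\to-\infty$ along every nonconvergent solution. Since $U$ is then bounded, $|y|\to\infty$, and so $|x|\to\infty$. ∎

*In summary*, under (B) the DC circuits damp every electromagnetic mode of a regular network, however small their conductance. If a resonance lies in the band, no amount of DC damping restores convergence.

## 7 Networks with losses

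### 7.1 Small losses and loads

Resistors in series with the inductors and load conductances across the capacitors change (2.2) into

$$
\dot x=(j\Lambda-R)x+Be,\qquad R=R^*\succeq0. \tag{7.1}
$$

We also replace $f_k$ by $f_k+q_k$ with constants $q_k$, and put $r=\|R\|+|q|$. The quantities $\omega_s$, $U$, $y$, $E$ and $X$ keep their definitions from the unperturbed system.

**Theorem 7.1 (Robustness).** *Let the unperturbed network be regular, with (B) and $p=0$.*

*(a) For each $\gamma>0$ there is $r_0>0$ such that, for $r\le r_0$, every solution satisfies $\limsup|X(t)|\le\gamma$.*

*(b) Suppose that $\ker\nabla^2U=\operatorname{span}\mathbf 1$ at every critical point. For sufficiently small $r$, every solution converges, up to a common rotation, to one of finitely many synchronous steady states. There is one near each critical point of $U$, with frequency near $\omega_s$. Those near local minima are exponentially stable, and together they attract almost every solution.*

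*Proof.* All constants below are independent of $R$, $q$ and the solution.

*Step 1: a corrected energy function.* The first equation of (4.2) gains the term $q$, and the second becomes

$$
\dot y=jSy+h,\qquad h=-Ry+WB\dot z+cRS^{-1}Bz .
$$

Let $y_\nu$ be the eigencomponents of $y$, and put $N^2=\sum_\nu|R^{1/2}y_\nu|^2$. Then

$$
\dot E=-\dot\delta^\top g(\dot\delta)+q^\top\dot\delta-\operatorname{Re}\sum_{\nu,\nu'}w(\nu)\langle y_\nu,Ry_{\nu'}\rangle+O(r^{1/2}N).
$$

The terms with $\nu\neq\nu'$ have no sign. To cancel them, set

$$
V=E+\operatorname{Re}\sum_{\nu\ne\nu'}\frac{w(\nu)\langle y_\nu,Ry_{\nu'}\rangle}{j(\nu'-\nu)} .
$$

The correction is $O(r|y|^2)$, so $V$ is bounded below for small $r$. The derivative of the correction along $jSy$ cancels the terms with $\nu\ne\nu'$. Its derivative along $h$ is at most $Cr^{1/2}N|h|$, and $|h|\le C(r^{1/2}N+|\dot\delta|+r)$.

Let $w_0=\min_\nu w(\nu)>0$. For small $r$, Young's inequality gives

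$$
\dot V\le-d|\dot\delta|^2+r|\dot\delta|-w_0N^2+Cr^{1/2}N\big(1+|\dot\delta|+r^{1/2}N\big)\le-\tfrac d2|\dot\delta|^2+Cr. \tag{7.2}
$$

Moreover, $\|e^{(jS-R)s}-e^{jSs}\|\le r$ for $s\in[0,1]$. The proof of Lemma 6.2 therefore yields

$$
|X(t)|\le C\big(\varepsilon(t)+r\big)\big(1+|X(t)|\big). \tag{7.3}
$$

*Step 2: proof of (a).* The analytic function $U$ has finitely many critical values on the torus. Fix $\sigma>0$ smaller than a quarter of every gap between them. For each critical value $\ell$, call $[\ell-\sigma,\ell+\sigma]$ a window. By compactness there is $\beta>0$ such that $|X|<\beta$ places $V$ in a window.

Take $r$ sufficiently small. By (7.2), $V(m+1)\le V(m)+\sigma$ for every integer $m\ge0$. If $V(m)$ is in no window, then $|X(m)|\ge\beta$. In that case (7.2) and (7.3) give $V(m+1)\le V(m)-\beta'$ for a fixed $\beta'>0$.

As $V$ is bounded below, the sequence $V(m)$ visits some window. Let $\ell$ be the center of the lowest window it visits. After that visit, $V(m)\le\ell+2\sigma$ by induction. Also $V(m)\ge\ell-\sigma$, since otherwise the sequence would decrease by $\beta'$ forever.

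Integrating (7.2) over $[m,m+2]$ now gives $\varepsilon(t)^2\le C\sigma$ for all large $t$. For small $\sigma$ and $r\le\sigma$, (7.3) gives $|X(t)|\le C\sqrt\sigma$. This proves (a).

*Step 3: proof of (b).* Remove the common rotation by using the variables $\delta_k-\delta_1$ modulo $2\pi$, $\,\dot\delta$ and $e^{-j\delta_1}y$. The unperturbed system then has finitely many equilibria, and they are hyperbolic by Theorem 6.4.

Hyperbolic equilibria persist under $C^1$-small perturbations. For small $r$, a fixed neighborhood of each contains exactly one perturbed equilibrium, which has the same index and attracts every solution that stays in that neighborhood. By (a), every solution eventually stays in one of these neighborhoods. By Theorem 6.4, the index is zero exactly at the local minima of $U$. The stable manifolds of the other equilibria are null sets. ∎

### 7.2 Arbitrary losses in unloaded RL networks

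Consider a connected network of branches with positive resistance and inductance, without shunts. It has the form (7.1) with $\Lambda=0$, real $R\succ0$, real $B$ and $\ker B=\operatorname{span}\mathbf 1$. Let all $\psi_k$ equal $\psi$ and let $p=0$, so that the in-phase state carries no current.

Resistance can destabilize a machine [20]. The next result gives the exact offset that prevents this here.

**Theorem 7.2 (Two sharp thresholds).** *In this setting, stability means local exponential stability of the in-phase state up to a common rotation.*

*(a) Stability holds for all such networks and all $M_k,D_k>0$ if and only if $\omega_b\ge\omega_s/2$.*

*(b) Let $\omega_b=0$. Stability holds for all such networks if $\omega_sM_k/D_k\le2\sqrt2$ for every $k$. Two identical converters with a larger ratio are unstable on some RL line.*

*Proof.* Write $Y(s)=\sum_mK_m/(s+\rho_m)$, with $\rho_m>0$ and real $K_m\succeq0$. The common kernel of the $K_m$ is $\operatorname{span}\mathbf 1$. An angle deviation $\xi$ produces the current $j\psi(s+jc)Y(s+j\omega_s)\xi$. Hence the eigenvalues in $\operatorname{Re}s\ge0$ are the zeros of $\det\Delta$, where

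$$
\Delta(s)=Ms^2+Ds+\psi^2\sum_mh_{\rho_m}(s)K_m,\qquad h_\rho(s)=\frac{s^2+\rho s+c\,\omega_s}{(s+\rho)^2+\omega_s^2}.
$$

The zero at $s=0$ is simple, because $\Delta(0)$ is symmetric with kernel $\operatorname{span}\mathbf 1$ and $\mathbf 1^\top\Delta'(0)\mathbf 1=\sum_kD_k>0$.

For two identical converters joined by a line of inductance $L$, the differential mode obeys

$$
Ms^2+Ds+\kappa h_\rho(s)=0,\qquad\kappa=2\psi^2/L, \tag{7.4}
$$

with scalar $M$ and $D$. Below, $A(\nu)=|(j\nu+\rho)^2+\omega_s^2|^2$.

(a) We compute

$$
A(\nu)\operatorname{Im}h_\rho(j\nu)=\rho\nu\big(\rho^2+\nu^2+\omega_s(\omega_s-2c)\big).
$$

If $c\le\omega_s/2$, this and $h_\rho(0)>0$ show that $h_\rho(s)/s$ is positive real. Then $\operatorname{Re}\big(\xi^*\Delta(s)\xi/s\big)\ge\xi^*D\xi>0$ whenever $\xi\ne0$, $s\ne0$ and $\operatorname{Re}s\ge0$. This proves stability.

If $c>\omega_s/2$, choose $\rho$ so small that $h_\rho'(0)<0$. Then choose $D>0$ with $D+\kappa h_\rho'(0)<0$. As $M\to\infty$, (7.4) has the unstable roots

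$$
s=\pm j\sqrt{\kappa h_\rho(0)/M}-\frac{D+\kappa h_\rho'(0)}{2M}+O(M^{-3/2}).
$$

(b) Now $c=\omega_s$. Put $\tau=2\sqrt2/\omega_s$ and $\lambda=\omega_s^2-\nu^2$. Then

$$
A(\nu)\operatorname{Re}\big[(1-j\nu\tau)h_\rho(j\nu)\big]=\big(\lambda^2-\tau\rho\nu^2\lambda+2\rho^2\nu^2\big)+\rho^2\lambda+\tau\rho^3\nu^2 .
$$

If $\lambda>0$, then $\tau|\nu|<2\sqrt2$, and the bracket is at least $(\lambda-\sqrt2\rho|\nu|)^2$. If $\lambda\le0$, the right side is at least $\rho^2(\nu^2+\omega_s^2)$. So the right side is always positive, and $h_\rho(s)/(1+\tau s)$ has positive real part in $\operatorname{Re}s\ge0$.

Since $M_k\le\tau D_k$, the function

$$
\frac{M_ks^2+D_ks}{1+\tau s}=\frac{M_k}{\tau}\,s+\Big(D_k-\frac{M_k}{\tau}\Big)\frac{s}{1+\tau s}
$$

has nonnegative real part there. Thus $\Delta(s)\xi=0$ with $\operatorname{Re}s\ge0$ and $\xi\neq0$ forces $K_m\xi=0$ for all $m$. Then $\xi\in\operatorname{span}\mathbf 1$, which gives $s=0$.

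For sharpness, take $\kappa=3M\omega_s^2/2$ in (7.4) and clear the denominator. At $\rho=0$ there is a simple root $s=j\omega_s$, and

$$
\frac{ds}{d\rho}=-\frac{\beta+\kappa/2}{\beta+\kappa},\qquad\beta=-M\omega_s^2+jD\omega_s .
$$

The real part has the sign of $M^2\omega_s^4/8-D^2\omega_s^2$. It is positive when $\omega_sM/D>2\sqrt2$. ∎

## 8 Case study: tree and star topologies

We return to lossless networks. Let the nodes be the $n$ switching nodes and any number of interior buses. Let $\Gamma$ be $j$ times the nodal admittance matrix at $j\omega_s$, including shunts. For a circuit of inductors and capacitors it is real and symmetric.

**Corollary 8.1 (Almost global synchronization on trees).** *Let the network be regular, with (B) and $p=0$. Suppose that its branches form a tree, that each branch $\{k,l\}$ is inductive at $\omega_s$, so that $\Gamma_{kl}=-b_{kl}<0$, and that the interior block $\Gamma_{II}$ is positive definite.*

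*Then almost every solution converges to a steady state with all angles equal modulo $2\pi$. This state is exponentially stable up to a common rotation.*

*Proof.* The matrix $K/c$ is the Schur complement of $\Gamma_{II}$ in $\Gamma$. Since $\Gamma_{II}$ is positive definite with nonpositive off-diagonal entries, its inverse is entrywise nonnegative, and positive on each connected block. Hence

$$
U=\text{const}-\sum_{k<l}a_{kl}\cos(\delta_k-\delta_l)
$$

with weights $a_{kl}\ge0$ that form a connected graph. Theorem 6.4 gives stability of the in-phase state. By Theorem 6.5, it remains to show that every critical point with $\nabla^2U\succeq0$ is in phase.

Extend $z$ by free complex variables $z_I$ at the interior buses, and let $F$ be half the quadratic form of $\Gamma$. Completing the square gives

$$
F=U/c+\tfrac12\big(z_I-z_I(\delta)\big)^*\Gamma_{II}\big(z_I-z_I(\delta)\big)
$$

for a smooth function $z_I(\delta)$. At $z_I=z_I(\delta)$, the function $F$ is therefore critical, with positive semidefinite Hessian.

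Cut a branch $\{k,l\}$ and rotate all variables on the side of $k$ by an angle $\varphi$. This changes $F$ by $-b_{kl}\operatorname{Re}\big((e^{j\varphi}-1)z_k\bar z_l\big)$. The first- and second-order conditions give $z_k\bar z_l\ge0$. If no variable vanishes, all phases therefore agree.

Otherwise there is a branch with $z_k\neq0=z_l$, where $l$ is an interior bus. Set $z_l=j\epsilon z_k$ and then apply the same rotation. The total change of $F$ is

$$
|z_k|^2\big(\tfrac12\Gamma_{ll}\epsilon^2-b_{kl}\,\epsilon\sin\varphi\big).
$$

Its Hessian at $(\epsilon,\varphi)=(0,0)$ is indefinite, which is a contradiction. ∎

**Star topology.** Take the filter of [1], with $L=0.5$ mH and $C_f=10\ \mu$F. Join $n\ge2$ converters to a common bus by lines of inductance $L/10$, and omit the resistors and the load. The resonances are $0$, $\pm\omega_f$ and $\pm\sqrt{11}\,\omega_f$, where $\omega_f=(LC_f)^{-1/2}\approx1.4\cdot10^4$ rad/s. At $\omega_s=100\pi$ rad/s the network is regular and $\Gamma_{II}\succ0$.

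Let every source balance at $\omega_s$, so that $p=0$. For every offset $0<\omega_b<\omega_s$, almost every solution synchronizes in phase. This holds for all $n$ and all positive capacitances, conductances and gains, which may differ between converters. For $\omega_b=0$, almost no solution converges, because the DC offset currents persist.

**Two-converter tree topology.** For the other network of [1], $\sqrt{21}$ replaces $\sqrt{11}$, and the same conclusions hold. Here $U=\text{const}-a_{12}\cos(\delta_1-\delta_2)$ has nondegenerate critical points. By Theorem 7.1, almost global stability for $0<\omega_b<\omega_s$ persists under small resistances, small loads at the filter capacitors, and small source mismatch. We do not claim that the resistances simulated in [1] are small in this sense.

## 9 Conclusion and outlook

With a common frequency offset and no resonance in $[\omega_b,\omega_s]$, matching control carries the classical energy function over to lossless networks with full electromagnetic dynamics. The condition involves neither the size of the DC capacitors nor the strength of the lines. On regular networks it is also necessary for convergence from a set of positive measure.

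Several questions remain open. The bound $r_0$ in Theorem 7.1 is not explicit, and large losses are treated only locally and without load. With large scheduled transfers, pole slipping is excluded only below the critical energy. The construction uses one common offset, so it does not cover converters with $\omega_b>0$ sharing a network with synchronous machines. AC current limits and unbalanced operation are outside the model.
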